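# A Short Proof of the Adaptive Regret Bound for Unconstrained Online Learning with Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Hoeven (2019) showed that an online learner can adapt to the norm of the competitor and to the size of the subgradients even when data providers add symmetric noise of undisclosed magnitude. His proof bounds the Fenchel conjugate of a mixture potential in three cases, using a composition formula for conjugates and the Lambert function. We give a short, self-contained proof for the same algorithm under the same assumptions. One application of Jensen's inequality bounds the potential from below, and the result is compared directly with the reward of the competitor. The published inequality is false in two details: a constant inside a logarithm, and the order of a maximum and an expectation. We give a counterexample to each and prove the theorem with both repaired. Every other constant is kept or improved.

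## 1 Introduction

People who contribute data to a learning system can protect themselves by adding noise before they send it. If each contributor privately decides how much noise to add, the learner faces feedback that is unbounded and of unknown scale. Van der Hoeven (2019) studied this form of local differential privacy in unconstrained Online Convex Optimization (OCO). In round $t$ the learner predicts $w_t$ and observes $\tilde g_t=g_t+\xi_t$, where $g_t$ is a subgradient at $w_t$ of a convex loss $\ell_t$ and $\xi_t$ is symmetric noise. Performance against a competitor $u$ is measured by the regret

$$\mathcal R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

His main result, Theorem 1 of that paper, is one-dimensional, and the results in higher dimensions follow from it by reductions. Suppose $|g_t|\le G$, let $b>0$ be the parameter of the algorithm's prior, and write $B=b+\sum_{t=1}^T\tilde g_t^2$ and $K=\sqrt{\pi/b}$. The published bound is

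$$\mathbb E[\mathcal R_T(u)]\le 1+|u|\max\{A_0,\mathbb E[S_0]\},\tag{1}$$

where

$$A_0=11G\Big(\ln(11G|u|)-1+\ln\big(\tfrac{\sqrt5}{4}GK\big)\Big),\qquad S_0=\sqrt{8B\ln\big(16u^2B^{3/2}K+1\big)}.$$

We prove

$$\mathbb E[\mathcal R_T(u)]\le 1+|u|\,\mathbb E[\max\{A,S\}],\tag{2}$$

where

$$A=11G\Big(\ln(11G|u|)-1+\ln(11GK)\Big),\qquad S=\sqrt{6B\ln\big(16u^2B^{3/2}K+1\big)}.\tag{3}$$

The constant $8$ improves to $6$. The other two differences are corrections: $\sqrt5/4$ becomes $11$, and the maximum moves inside the expectation. Section 4 shows that (1) remains false if only one of the two corrections is made. The maximum can stay outside at the cost of a larger first entry, since (2) implies (1) with $8A$ in place of $A_0$.

**Contributions** Our proof reduces the analysis of the potential to one elementary lower bound, Lemma 3. It has two cases, one for each entry of the maximum. It computes no Fenchel conjugate, uses no special function, and needs no separate treatment of small gradient sums. Its only tools are convexity and elementary inequalities for the exponential. We also observe that a small constant can be subtracted inside the potential without changing the predictions. This lets us obtain the additive constant $1$ and the logarithm in $S_0$ exactly as published.

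**Related work** The only earlier proof that we know is that of van der Hoeven (2019), a paper that also forms the basis of Chapter 3 of van der Hoeven (2021). It follows Koolen and van Erven (2015) in restricting a mixture over learning rates to an interval of width $1/\sqrt{2B}$. It then bounds the conjugate of the resulting function using a formula of Hiriart-Urruty (2006) and a Lambert function estimate of Orabona and Pál (2016). Jun and Orabona (2019) bound the conjugate of a similar potential for noise with known sub-exponential parameters. Orabona (2026) evaluates a truncated Gaussian mixture through the error function, for bounded outcomes and a data-independent bound.

Several of our ingredients come from this literature. The algorithm and the symmetrization in Lemma 1 are van der Hoeven's, and the centred form of that symmetrization appears in de la Peña (1999). Mixtures over learning rates were developed by Chernov and Vovk (2010) and Koolen and van Erven (2015). The latter also point out, in their Section 3.2, that learning rates within a constant factor of the best one suffice. We use an interval of this kind because its width cancels a factor in the competitor's reward. The passage from reward to regret is due to McMahan and Streeter (2012) and McMahan and Orabona (2014), and its noisy version is due to Jun and Orabona (2019).

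**Outline** Section 2 fixes the setting and the algorithm. Section 3 gives three lemmas and the theorem, followed by the extensions to higher dimensions. Section 4 describes the counterexamples and Section 5 concludes. The remaining proofs for Section 3 are in Appendix A, and the counterexamples are verified in Appendix B.

## 2 Problem Formulation and Preliminaries

**Notation.** A random variable $X$ is symmetric about $m$ if $X-m$ and $m-X$ have the same distribution. Atoms are allowed, so a provider may add no noise at all. We write

$$L_t=-\sum_{s=1}^t\tilde g_s,\qquad V_t=\sum_{s=1}^t\tilde g_s^2,\qquad L=|L_T|,\qquad B=b+V_T.$$

For $u=0$, the right-hand side of (2) is read as $1$.

### 2.1 Online Convex Optimization with Symmetric Noise

Each round $t=1,\dots,T$ has three steps.

1. The learner announces $w_t\in\mathbb R$.
2. The provider picks a convex loss $\ell_t$, a subgradient $g_t\in\partial\ell_t(w_t)$ with $|g_t|\le G$, and a noise distribution. These choices may depend on the past.
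3. The provider draws $\xi_t$ and reveals $\tilde g_t=g_t+\xi_t$.

Let $\mathbb E_t$ denote expectation conditional on everything that precedes the draw of $\xi_t$. We assume that $\xi_t$ is integrable and conditionally symmetric about $0$, so that $\mathbb E_t[\tilde g_t]=g_t$. Convexity gives $\mathcal R_T(u)\le\sum_t(w_t-u)g_t$, and we bound this linearized regret.

### 2.2 The Algorithm

The conjugate prior $P$ has density $e^{-bv^2}/Z$ on $[-\frac1{5G},\frac1{5G}]$. Its normalizing constant satisfies $Z\le\int_{\mathbb R}e^{-bv^2}dv=K$. With this prior, Algorithm 1 of van der Hoeven (2019) predicts

$$w_t=\mathbb E_{v\sim P}\big[v\,e^{vL_{t-1}-v^2V_{t-1}}\big]=\mathbb E_{v\sim P}\big[v\sinh(vL_{t-1})\,e^{-v^2V_{t-1}}\big].\tag{4}$$

The second equality holds because $P$ is symmetric.

## 3 One-Dimensional Shifted Potential Function

Set $\kappa=\frac1{64}$ and $f(x)=\cosh x-\kappa$. Our potential is

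$$F_t=\mathbb E_{v\sim P}\big[f(vL_t)\,e^{-v^2V_t}\big].$$

It is positive, and $F_0=1-\kappa$. For $\kappa=0$ it would be van der Hoeven's potential up to an additive constant. The first lemma says that his one-step inequality has enough room for the shift.

**Lemma 1.** *Let $X$ be symmetric about $m$, where $|m|\le\frac15$. Then for every $c\in\mathbb R$,*

$$\mathbb E\big[f(c+X)\,e^{-X^2}\big]\le f(c)+m\sinh c.$$

The proof, in Appendix A, averages over the sign of $X-m$. Summing over rounds bounds the loss of the learner.

**Lemma 2.** *The predictions (4) satisfy $\mathbb E\big[\sum_{t=1}^Tw_tg_t\big]\le1-\kappa-\mathbb E[F_T]$.*

*Proof.* Apply Lemma 1 conditionally with $c=vL_{t-1}$, $X=-v\tilde g_t$ and $m=-vg_t$. Multiplying by $e^{-v^2V_{t-1}}$ and averaging over $v\sim P$ gives $\mathbb E_t[F_t]\le F_{t-1}-w_tg_t$. Since $x-x^2\le\frac14$, both $F_t$ and $w_t$ are bounded for each $t$. Take expectations and sum. $\square$

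It remains to show that $F_T$ pays for the reward of the competitor, which is at most $|u|L$. We need only the following estimate.

**Lemma 3.** *Let $\eta=\min\big\{\frac1{11G},\frac L{5B}\big\}$. Then $F_T\ge\frac\eta K\,e^{\eta L}$.*

This is Jensen's inequality on an interval $[h,2h]$ of learning rates; see Appendix A. The two values of $\eta$ give the two entries of the maximum in the theorem.

**Theorem 1.** *Suppose that each $\tilde g_t$ is integrable and conditionally symmetric about $g_t$, with $|g_t|\le G$. For every $u\in\mathbb R$, the predictions (4) satisfy*

$$\mathbb E[\mathcal R_T(u)]\le\mathbb E\Big[\sum_{t=1}^T(w_t-u)g_t\Big]\le1+|u|\,\mathbb E[\max\{A,S\}],$$

*where $A$ and $S$ are given by (3).*

The proof is in Appendix A.1, and its idea fits in one line. When $\eta=L/(5B)$, the lower bound of Lemma 3 carries the same factor $L$ as the reward of the competitor:

$$|u|L-F_T\le L\Big(|u|-\frac{e^{L^2/(5B)}}{5BK}\Big).\tag{5}$$

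The right-hand side is positive only if $L<S'=\sqrt{5B\ln\max\{1,5|u|BK\}}$, so it is at most $|u|S'$. Using (5) for the second case of the proof therefore gives Theorem 1 with $S'$ in place of $S$. That version does not need the shift $\kappa$, which serves only to reach the published form of the logarithm.

Since $S\le\frac78S_0$, we also have

$$\mathbb E[\max\{A,S\}]\le\max\{A,0\}+\tfrac78\mathbb E[S_0]\le\max\{8A,\mathbb E[S_0]\}.$$

This is the version with the maximum outside the expectation.

### 3.1 Black-Box Reduction

Write $\Psi_b(|u|,V_T)=1+|u|\max\{A,S\}$, which is nondecreasing in $V_T$. In $\mathbb R^d$, suppose that the noise is conditionally symmetric and $\|\boldsymbol g_t\|_\star\le G$, where $\|\cdot\|_\star$ is dual to $\|\cdot\|$. The reduction of Cutkosky and Orabona (2018) predicts $\boldsymbol w_t=r_t\boldsymbol z_t$. The direction $\boldsymbol z_t$ comes from any online algorithm on the unit ball. The scalar $r_t$ comes from (4) with feedback $\langle\boldsymbol z_t,\tilde{\boldsymbol g}_t\rangle$.

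**Corollary 1.** *For $\boldsymbol u\ne0$, this reduction satisfies*

$$\mathbb E[\mathcal R_T(\boldsymbol u)]\le\mathbb E\Big[\Psi_b\Big(\|\boldsymbol u\|,\sum_t\|\tilde{\boldsymbol g}_t\|_\star^2\Big)\Big]+\|\boldsymbol u\|\,\mathbb E\Big[\sum_t\Big\langle\boldsymbol z_t-\frac{\boldsymbol u}{\|\boldsymbol u\|},\tilde{\boldsymbol g}_t\Big\rangle\Big].$$

See Appendix A.2. The adaptive $d$-dimensional guarantee of van der Hoeven (2019) follows by choosing a direction algorithm with regret $O\big((\sum_t\|\tilde{\boldsymbol g}_t\|_\star^2)^{1/2}\big)$. For the Euclidean norm, projected gradient descent with adaptive step sizes is such an algorithm (Orabona and Pál, 2018).

### 3.2 Coordinate-Wise Predictions

The linearized regret is a sum over coordinates. Adding up Theorem 1 therefore gives the corrected form of Theorem 2 of van der Hoeven (2019).

**Corollary 2.** *Suppose that every coordinate satisfies the assumptions of Theorem 1. Running (4) with parameter $b_j$ in coordinate $j$ gives*

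$$\mathbb E[\mathcal R_T(\boldsymbol u)]\le\sum_{j=1}^d\mathbb E\Big[\Psi_{b_j}\Big(|u_j|,\sum_t\tilde g_{t,j}^2\Big)\Big].$$

## 4 Examples Motivating the Corrections

The two examples below play no part in the proof of Theorem 1. Both take $G=b=1$, and both are verified in Appendix B.

The first concerns the constant $\sqrt5/4$. Take $T=10^4$, $\ell_t(w)=-w/1000$ and $u=\frac13$, with no noise. The regret exceeds $2.4$, while the right-hand side of (1) is below $2.2$. Nothing here is random, so moving the maximum inside the expectation does not help.

The second concerns the position of the maximum. The first provider adds very large noise with very small probability. Later providers add no noise and slowly push the prediction towards $u$. Both outcomes of the first round then contribute to the expected regret, which reaches $(5+11/\sqrt3-o(1))\,u\ln u$ as $u\to\infty$. The right-hand side of (1) is $(11+o(1))\,u\ln u$, whatever constant replaces $\sqrt5/4$. Since $5+11/\sqrt3>11.3$, changing that constant alone does not repair (1).

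## 5 Conclusions

The adaptive regret bound for symmetric noise follows from a one-step symmetrization and Jensen's inequality on one interval of learning rates. Taking the width of the interval proportional to the learning rate lets us compare the potential directly with the reward of the competitor. This removes the conjugate calculation and proves the theorem of van der Hoeven (2019), with two corrections and a smaller leading constant.

## References

A. Chernov and V. Vovk. Prediction with advice of unknown number of experts. *UAI*, 2010.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

V. H. de la Peña. A general class of exponential inequalities for martingales and ratios. *Annals of Probability*, 27(1):537–564, 1999.

J.-B. Hiriart-Urruty. A note on the Legendre–Fenchel transform of convex composite functions. In *Nonsmooth Mechanics and Analysis*. Springer, 2006.

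D. van der Hoeven. User-specified local differential privacy in unconstrained adaptive online learning. *NeurIPS*, 2019.

D. van der Hoeven. *The Many Faces of Online Learning*. PhD thesis, Leiden University, 2021.

K.-S. Jun and F. Orabona. Parameter-free online convex optimization with sub-exponential noise. *COLT*, 2019. arXiv:1902.01500.

W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015. arXiv:1502.08009.

H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*, 2014.

H. B. McMahan and M. Streeter. No-regret algorithms for unconstrained online convex optimization. *NIPS*, 2012.

F. Orabona. A note on how to remove the $\ln\ln T$ term from the Squint bound. arXiv:2604.26926, 2026.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.

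F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 716:50–69, 2018.

## A Details from Section 3

*Proof (of Lemma 1).* By conditioning on $z=|X-m|$, we may assume that $X=m\pm z$ with equal probabilities. Put $s=\mathbb E[X^2]=m^2+z^2$.

Since $\cosh y\le e^{y^2/2}$ and $|1-2m|\le1.4$, we have $\cosh((1-2m)z)\le e^{0.98z^2}$. Taylor's theorem gives $\ln(1+m)\ge m-\frac{25}{32}m^2$, so $e^m\le(1+m)e^{0.98m^2}$. Hence

$$\mathbb E\big[e^{X-X^2}\big]=e^{m-s}\cosh((1-2m)z)\le(1+m)\,e^{-s/50}.$$

Apply this to $X$ and to $-X$, and add the results with weights $e^c/2$ and $e^{-c}/2$. With $D=\cosh c+m\sinh c\ge\frac45$, we obtain

$$\mathbb E\big[\cosh(c+X)e^{-X^2}\big]\le De^{-s/50}\le D-\frac D{50}\big(1-e^{-s}\big)\le D-\kappa\big(1-\mathbb E[e^{-X^2}]\big).$$

The second inequality is convexity of the exponential. The third uses $D/50\ge\kappa$ and Jensen's inequality $e^{-s}\le\mathbb E[e^{-X^2}]$. Subtracting $\kappa\,\mathbb E[e^{-X^2}]$ from both sides proves the claim. $\square$

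*Proof (of Lemma 3).* We may assume $\eta>0$. Let $h=\frac{11}{10}\eta$, so that $2h\le\frac1{5G}$. The function $f$ is even, and $2f(x)\ge2(1-\kappa)\cosh x\ge\frac{10}{11}e^x$. Using $Z\le K$ and Jensen's inequality for the uniform distribution on $[h,2h]$,

$$F_T\ge\frac2K\int_h^{2h}f(vL)e^{-v^2B}dv\ge\frac\eta K\cdot\frac1h\int_h^{2h}e^{vL-v^2B}dv\ge\frac\eta K\exp\Big(\frac32hL-\frac73h^2B\Big).$$

The exponent is at least $1.65\,\eta L-3\eta^2B$. This is at least $\eta L$ because $\eta B\le L/5$. $\square$

### A.1 Regret Analysis

*Proof (of Theorem 1).* Since $\mathbb E[L_T]=-\mathbb E[\sum_tg_t]$, Lemma 2 gives

$$\mathbb E\Big[\sum_t(w_t-u)g_t\Big]\le1+\mathbb E\big[|u|L-F_T-\kappa\big].$$

This settles $u=0$. For $u\ne0$, it suffices to show that for every outcome

$$|u|\big(L-\max\{A,S\}\big)\le F_T+\kappa.\tag{6}$$

*Case $\eta=\frac1{11G}$.* By (3), $\eta A=\ln(|u|K/\eta^2)-1$. Lemma 3 and $e^{y-1}\ge y$ give

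$$F_T\ge\frac\eta Ke^{\eta L}=\frac{|u|}\eta\,e^{\eta(L-A)-1}\ge|u|(L-A).$$

*Case $\eta=\frac L{5B}$.* We may assume $L>S$, as otherwise (6) is immediate. Put $x=L/\sqrt B$ and $y=S/\sqrt B$, so that $0<y<x$. Lemma 3 reads $F_T\ge xe^{x^2/5}/(5K\sqrt B)$. By (3) and convexity of the exponential,

$$16u^2B^{3/2}K=e^{y^2/6}-1\le\frac{y^2}{x^2}\big(e^{x^2/6}-1\big).$$

Now use $y(x-y)\le x^2/4$, followed by $x\le3(1+x^2/36)\le3e^{x^2/36}$ and $\frac16+\frac1{36}<\frac15$:

$$u^2(L-S)^2\le\frac{y^2(x-y)^2e^{x^2/6}}{16x^2K\sqrt B}\le\frac{x^2e^{x^2/6}}{256K\sqrt B}\le\frac{3xe^{x^2/5}}{256K\sqrt B}\le\frac{F_T}{16}.$$

Therefore $|u|(L-S)\le\frac14\sqrt{F_T}\le F_T+\frac1{64}$, which proves (6). $\square$

### A.2 Details from Section 3.1

*Proof (of Corollary 1).* As in Cutkosky and Orabona (2018), write

$$\langle\boldsymbol w_t-\boldsymbol u,\boldsymbol g_t\rangle=(r_t-\|\boldsymbol u\|)\langle\boldsymbol z_t,\boldsymbol g_t\rangle+\|\boldsymbol u\|\Big\langle\boldsymbol z_t-\frac{\boldsymbol u}{\|\boldsymbol u\|},\boldsymbol g_t\Big\rangle.$$

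The feedback $\langle\boldsymbol z_t,\tilde{\boldsymbol g}_t\rangle$ is conditionally symmetric about $\langle\boldsymbol z_t,\boldsymbol g_t\rangle\in[-G,G]$, and its square is at most $\|\tilde{\boldsymbol g}_t\|_\star^2$. Theorem 1 thus bounds the expected sum of the first terms. In the second terms, replacing $\boldsymbol g_t$ by $\tilde{\boldsymbol g}_t$ leaves the expectation unchanged. $\square$

## B Details from Section 4

Let $G=b=1$ and $\phi_\beta(x)=Z^{-1}\int_{-1/5}^{1/5}e^{vx-v^2\beta}dv$, so that $w_{t+1}=\phi'_{1+V_t}(L_t)$. The derivative $\phi_\beta'(x)$ is jointly continuous, and it increases strictly to infinity in $x$.

**First example.** Here $L_t=t/1000$ and $B=1.01$. The second expression in (4) shows that $w_t\le\phi_1'(L_{t-1})$. Hence $\sum_tw_t/1000\le\phi_1(10)-1$.

The density of $P$ is at most $e^{1/25}$ times the uniform density, so $\phi_1(10)\le e^{1/25}\sinh(2)/2<1.9$. It follows that $\mathcal R_T(\frac13)>\frac{10}3-0.9>2.4$. Direct evaluation gives $A_0<3.2$ and $S_0<3.5$, so the right-hand side of (1) is less than $1+3.5/3<2.2$.

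**Second example.** Fix $u>1$. Let $\ell_1=0$. Let $\xi_1$ equal $M$ or $-M$ with probability $p/2$ each, and $0$ otherwise. Then play $n^3$ noiseless rounds with $\ell_t(w)=n^{-2}\max\{u-w,0\}$, using subgradient $0$ at $w=u$.

Condition on $\xi_1$ and put $\beta=1+\xi_1^2$. In the noiseless rounds, as long as $w_t<u$, the sum $L_t$ grows by $n^{-2}$ and the regret grows by $n^{-2}(u-w_t)$. Once $w_t\ge u$, neither changes again. Throughout, $1+V_t\in[\beta,\beta+1/n]$. As $n\to\infty$, the regret therefore converges as a Riemann sum to

$$\int_{-\xi_1}^\infty\max\{u-\phi_\beta'(y),0\}\,dy\ \ge\ u(x+\xi_1)-\phi_\beta(x)\qquad\text{for every }x\ge-\xi_1.$$

If $\xi_1=0$, take $x=5\ln u$. Since $\phi_1(x)\le e^{x/5}=u$, the limiting regret is at least $u(5\ln u-1)$.

If $|\xi_1|=M$ with $M$ large, take $x=2\sqrt{\beta\ln\beta}$. Extending the integral that defines $\phi_\beta$ to $\mathbb R$ gives $\phi_\beta(x)\le\sqrt{\pi\beta}/Z$. As $M\to\infty$, the limiting regret is at least $(2-o(1))\,u\sqrt{\beta\ln\beta}$, while $S_0=(1+o(1))\sqrt{12\beta\ln\beta}$.

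Choose $p=11\ln u/\sqrt{12\beta\ln\beta}$ with $\beta=1+M^2$. Let $n\to\infty$ and then $M\to\infty$, so that $p\to0$. We obtain

$$\liminf\mathbb E[\mathcal R_T(u)]\ge\Big(5+\frac{11}{\sqrt3}\Big)u\ln u-u,\qquad\lim\mathbb E[S_0]=11\ln u+\sqrt{8\ln(16\sqrt\pi\,u^2+1)}.$$

For any fixed constant in place of $\sqrt5/4$, we have $A_0=11\ln u+O(1)$. Thus (1) fails when $u$, then $M$, and then $n$ are taken large enough.
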